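\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,mdframed}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sumT}{\sum_{t=1}^T}

\title{Online Caching with Fallible Recommendations: The Minimax Regret and a Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Optimistic caching policies use content recommendations as predictions, and their regret bounds scale with the square root of the number of prediction errors. A recommender that is right with a fixed probability errs linearly often. For a cache of size $C$ and $T$ requests, these bounds then stay at $\sqrt{CT}$, the order attainable without predictions. We show that such a recommender is worth much more, and we determine how much. Suppose that each request appears with probability at least $\rho$ in a list of $K\le C$ recommended files, and that requests and lists are otherwise adversarial. Up to universal constant factors and an additive $O(C)$, the minimax regret is
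\[
\min\Big\{\sqrt{C(1-\rho)T},\ \ \frac C\rho+\frac K\rho\sqrt{\frac{(1-\rho)T}{C}},\ \ \frac1{(2\rho-K)_+}\Big\}
\]
for every horizon and every library of at least $2C$ files. Thus the coefficient of $\sqrt T$ \emph{decreases} with the cache size once $C$ exceeds $K/\rho$. Moreover, an imperfect recommender yields \emph{bounded} regret exactly when $K=1$ and $\rho>1/2$. One efficient policy attains all these rates without knowing $\rho$ or $T$, and keeps an optimistic guarantee for arbitrary recommendations. For bipartite networks, we remove the cache size from the leading term and prove a matching worst-case lower bound.
\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Motivation and Background}

A cache must choose its contents before it sees the next request. When the requests are arbitrary, a policy is judged by its \emph{regret}: the hits it loses against the best static cache chosen in hindsight. For capacity $C$ and $T$ requests, the optimal regret is $\Theta(\sqrt{CT})$ \cite{paschos,bhattacharjee}.

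Mhaisen, Iosifidis and Leith \cite{source} observed that the recommendation system (\emph{rec-sys}) of a content platform supplies a prediction of the next request. Building on optimistic learning \cite{rakhlin,mohri}, they designed policies that exploit this prediction without trusting it. For one cache and one recommended file per slot, their regret is $O(\sqrt{CE_T})$, where $E_T$ counts the wrong recommendations. The follow-up work \cite{discrete} extended this to whole files and proved a lower bound of matching order in the squared prediction error.

These results appear to settle the value of recommendations, and the answer is a modest one. A rec-sys that is right in $70\%$ of the slots has $E_T=0.3T$, so it improves the guarantee by only a constant factor. However, the lower bound of \cite{discrete} uses predictions that are drawn independently of the requests. The recommendations in the experiments of \cite{source} are different: on a given trace, each one matches the coming request with some probability $\rho$. They are often wrong, yet they carry information in every slot, and an error count cannot tell the two situations apart. This leads to our question: \emph{what is the smallest regret achievable with a rec-sys that anticipates each request with probability $\rho$?}

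\subsection{Methodology and Contributions}

Regret is incurred on files that are nearly tied for the last places in the cache. A rec-sys that lists $K$ files and catches every request with probability $\rho$ can leave at most $K/\rho$ files indistinguishable. If many more are tied, the policy can move space towards the listed ones and gain, in expectation, more than it loses by learning quickly. Slow learning is therefore needed only when few files are tied. We implement this with a Follow-the-Regularized-Leader (FTRL) step whose quadratic regularizer is \emph{capped}, followed by a transfer of space to the recommended files.

Predictions that are right with a given probability, and arbitrary otherwise, were studied by Gupta et al.\ \cite{gupta}; see also \cite{dallot}. Those works bound competitive ratios. For regret, correlated hints give logarithmic rates on strongly convex decision sets \cite{dekel,imperfect}, which excludes the caching polytope. Stochastic side information for the experts problem is considered in \cite{sideinfo}.

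The closest results concern \emph{probes}. Bhaskara et al.\ \cite{queried} obtain bounded regret when the learner may ask which of two actions will do better, and Di Gregorio et al.\ \cite{probes} allow noisy answers. Abstention has a similar effect \cite{neu}. One recommendation with $\rho>1/2$ can answer such a probe. The argument of \cite{probes}, applied to all $\binom NC$ cache states of an $N$-file library, then gives regret $O(C\log(N/C)/(2\rho-1))$. Boundedness above one half is thus implicit in that work, with a dependence on $N$, $C$ and $\rho$ that turns out to be suboptimal. The argument gives no advantage when $\rho\le1/2$ or $K\ge2$.

Our contributions are the following.

$\bullet$ We determine the minimax regret of a single cache jointly in $T,C,K,\rho$ (Theorem~\ref{th:main}). For long horizons it is smaller than the optimistic bound by a factor of order $\rho C/K$ whenever $C\geq K/\rho$. When $K=1$ and $\rho>1/2$, it is $O(C+1/(2\rho-1))$ for any library size.

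$\bullet$ We attain these rates with one policy that solves one convex program per slot and needs neither $\rho$ nor $T$. It also has regret $O(C+\sqrt{CE_T})$ on every sequence (Theorem~\ref{th:adapt}).

$\bullet$ For every bipartite network with $\Lambda$ links, we obtain regret $O(\Lambda C/\rho+\sqrt{\Lambda K(1-\rho)T/\rho})$, and we determine the worst-case minimax regret over such networks when $K\ge2\rho$ (Theorem~\ref{th:net}).

\textbf{Paper Organization}. Sec.~\ref{sec:model} gives the model and the main theorem. Secs.~\ref{sec:list} and \ref{sec:bounded} design policies for known $\rho$, and Sec.~\ref{sec:adapt} removes this knowledge. Sec.~\ref{sec:lower} proves the lower bound, Sec.~\ref{sec:net} treats networks, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{Model Preliminaries}

\textbf{Notation}. We write $e_n$ for the $n$th unit vector and $\bar x_n=1-x_n$. The $n$th component of a time-indexed vector $y_t$ is $y^t_n$. The relation $A\asymp A'$ means that $A/A'$ lies between two positive universal constants. We set $1/0=\infty$.

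\textbf{Requests and Caching}. In each slot $t=1,\dots,T$, one file $n_t$ is requested from a library of $N$ unit-size files. The cache has integer capacity $C\le N/2$. Before $n_t$ is revealed, the policy selects
\[
y_t\in\mathcal Y=\Big\{y\in[0,1]^N:\ \sum\nolimits_n y_n\le C\Big\},
\]
and it then earns $y^t_{n_t}$. As in \cite{source}, the cache can be reconfigured freely between slots. We denote by $\mathcal Y_C$ the face of $\mathcal Y$ where $\sum_ny_n=C$. Systematic sampling \cite{madow} draws at most $C$ whole files with inclusion probabilities $y_t$, so our single-cache results also hold, in expectation, for uncoded caching.

\textbf{Recommendations}. Before selecting $y_t$, the policy sees a list $\mathcal L_t$ of at most $K$ files, where $1\le K\le C$. Let $\chi_t=\mathbf 1\{n_t\in\mathcal L_t\}$ and $E_T=\sumT(1-\chi_t)$, and let $\mathcal F_t$ be the history up to the end of slot $t$. We say that the rec-sys has \emph{recall} $\rho\in(0,1]$ if
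\begin{equation}\label{eq:recall}
\Pr\big(n_t\in\mathcal L_t\mid\mathcal F_{t-1},n_t\big)\ge\rho\qquad\text{for all }t.
\end{equation}
Nothing else is assumed. An adaptive adversary may choose the requests, the actual success probabilities and all the wrong entries of the lists. Condition \eqref{eq:recall} concerns the joint law of the request and the list, whichever of them causes the other. A fixed trace, with an independent coin deciding whether each recommendation is right, is a special case. We abbreviate $\eps=1-\rho$ and $\gamma=2\rho-1$. Note that $\E[E_T]\le\eps T$.

\subsection{Problem Statement}

\textbf{Benchmark}. Let $Q_t=\sum_{\tau\le t}e_{n_\tau}$ be the vector of request counts, and let $M(Q)=\max_{y\in\mathcal Y}Q^\top y$. The regret and the minimax regret are
\[
R_T=M(Q_T)-\sumT y^t_{n_t},\qquad\qquad \mathcal R_T=\inf_\pi\ \sup\ \E[R_T].
\]
The infimum is over all policies, possibly randomized, and the supremum is over all processes that satisfy \eqref{eq:recall}. Our main result is the following.

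\begin{mdframed}
\begin{theorem}\label{th:main}
For all $1\le K\le C\le N/2$, $T\ge1$ and $\rho\in(0,1]$,
\[
C+\mathcal R_T\ \asymp\ C+\min\Big\{\sqrt{C\eps T},\ \ \frac C\rho+\frac K\rho\sqrt{\frac{\eps T}{C}},\ \ \frac1{(2\rho-K)_+}\Big\}.
\]
The upper bound is attained by a policy that knows neither $\rho$ nor $T$.
\end{theorem}
\end{mdframed}
The upper bound is proved in Secs.~\ref{sec:list}--\ref{sec:adapt} and the lower bound in Sec.~\ref{sec:lower}.

\section{Caching with Recommendation Lists}\label{sec:list}

We use two nonnegative concave functions on the unit cube:
\[
H(x)=\sum\nolimits_n\bar x_n\ln(1/\bar x_n),\qquad V(x)=\sum\nolimits_nv_n,\quad\text{where } v_n=x_n\bar x_n .
\]
The first is the entropy of the \emph{missing} portions, as in capped exponential weights \cite{warmuth,nie}. It satisfies $H(x)\le\sum_nx_n$, whatever the library size. The second measures how many files are partly cached. For a set $\mathcal D$ and parameters $\beta>0$ and $\mu,B\ge0$, define
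\begin{equation}\label{eq:ftrl}
\Phi(Q)=\max_{x\in\mathcal D}\Big\{Q^\top x+\beta H(x)+\min\{\mu V(x),B\}\Big\}.
\end{equation}
The objective is strictly concave. Because of the cap $B$, the quadratic term stabilizes the maximizer only when few files are partly cached.

Policy $\pi_{lc}$ is given in Algorithm~\ref{alg:list}. It computes the maximizer $x$ from past requests alone, and then transfers space to the listed files. In a \emph{crowded} slot this space comes from the partly cached files. In a \emph{sparse} slot it comes from the whole cache.

\begin{algorithm}[h]
\nl \textbf{Input}: $\alpha\ge4$; $B\ge\alpha C$. Set $\mathcal D=\mathcal Y_C$, $\beta=B/C$, $\mu=B/(\alpha K)$.\\
\nl \For{$t=1,2,\ldots$}{
\nl Let $x$ attain $\Phi(Q_{t-1})$ in \eqref{eq:ftrl}\\
\nl If $V(x)\ge\alpha K$ (crowded), set $a=\alpha/\beta$ and $\nu_n=v_n/V(x)$\\
\nl Otherwise (sparse), set $a=\min\{1,\alpha/\mu\}$ and $\nu_n=x_n/C$\\
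\nl Observe $\mathcal L_t$ and cache $y^t_n=\min\{1,\ x_n-aK\nu_n+a\mathbf 1\{n\in\mathcal L_t\}\}$\\
\nl Serve $n_t$ and update $Q_t$\\
}
\caption{List Caching ($\pi_{lc}$)}\label{alg:list}
\end{algorithm}

In both cases $a\le1$, $\sum_n\nu_n=1$ and $K\nu_n\le x_n$. Hence $y_t\in\mathcal Y$.

\begin{mdframed}
\begin{theorem}\label{th:list}
Under \eqref{eq:recall}, Algorithm~\ref{alg:list} with $\alpha=4/\rho$ and $B=\alpha\max\{C,K\sqrt{\eps T/C}\}$ has
\[
\E[R_T]\le\frac{12}\rho\max\Big\{C,\ K\sqrt{\frac{\eps T}C}\Big\}.
\]
\end{theorem}
\end{mdframed}

The proof rests on two lemmas. The first bounds the growth of $\Phi$ and is used by all our policies.

\begin{lemma}\label{lem:stab}
Let $\mathcal D$ be a compact convex subset of a unit cube that contains a point with all coordinates below $1$. Let $x$ attain $\Phi(Q)$, and let $\omega\in[0,1]$. Then
\[
\Phi(Q+\omega e_n)-\Phi(Q)\le\omega\Big(x_n+\frac{\bar x_n}{2\beta}\Big).
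\]
If $\mu>0$ and $\mu V(x)<B$, the left side is also at most $\omega(x_n+1/(4\mu))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $G$ be the objective in \eqref{eq:ftrl}. All $\bar x_m$ are positive. Otherwise, a step of length $\tau$ towards the given point would raise $\beta H$ by order $\tau\ln(1/\tau)$ and change the other terms by $O(\tau)$.

Put $d(u,z)=u\ln(u/z)-u+z\ge0$ and fix $x'\in\mathcal D$. The directional derivative of $G$ at $x$ towards $x'$ is nonpositive. The function $G-\beta H$ is concave, and $H(x')$ lies below the tangent of $H$ at $x$ by exactly $\sum_md(\bar x'_m,\bar x_m)$. Hence $G(x')\le G(x)-\beta d(\bar x'_n,\bar x_n)$. Since $\omega\le1$, this gives
\[
\Phi(Q+\omega e_n)-\Phi(Q)-\omega x_n\le\omega\max_{u\ge0}\big\{\bar x_n-u-\beta d(u,\bar x_n)\big\}=\omega\bar x_n\big(1-\beta(1-e^{-1/\beta})\big)\le\frac{\omega\bar x_n}{2\beta},
\]
where the maximum is at $u=\bar x_ne^{-1/\beta}$.

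Now let $\mu V(x)<B$, and let $\tilde G\ge G$ be the objective without the cap. The two agree near $x$, so $x$ is a local, and hence global, maximizer of $\tilde G$ on $\mathcal D$. Strong concavity gives $G(x')\le\tilde G(x')\le G(x)-\mu(x_n'-x_n)^2$. The second claim follows from $\omega\delta-\mu\delta^2\le\omega/(4\mu)$ for all real $\delta$.
\end{proof}

\begin{lemma}\label{lem:list}
On every sequence of requests and lists, Algorithm~\ref{alg:list} satisfies
\[
R_T\le2B+\frac{B}{C\mu^2}E_T+\sumT s_t(3-\alpha\chi_t),
\]
where $s_t\in[0,C/(2B)]$ is a function of $n_1,\dots,n_t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Fix a slot, and write $n=n_t$ and $\Delta\Phi=\Phi(Q_t)-\Phi(Q_{t-1})$. Set $s_t=\bar x_n/(2\beta)$ if the slot is crowded, and $s_t=\min\{\bar x_n/(2\beta),1/(2\mu)\}$ if it is sparse. A slot is sparse exactly when $\mu V(x)<B$, so Lemma~\ref{lem:stab} gives $\Delta\Phi\le x_n+s_t$.

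Suppose that $\chi_t=1$. Then $y^t_n-x_n=\min\{\bar x_n,a(1-K\nu_n)\}\ge a\bar x_n$. If $a\ge\alpha/\beta$, this is at least $\alpha s_t$. Otherwise the slot is sparse, $a=\alpha/\mu$ and $\mu>\beta$. The last inequality means $\alpha K<C$, so $K\nu_n\le1/2$. Using $\alpha\le\beta$, we again get $y^t_n-x_n\ge\min\{\bar x_n,\alpha/(2\mu)\}\ge\alpha s_t$.

Suppose that $\chi_t=0$. Then $x_n-y^t_n=aK\nu_n$. In a crowded slot this is at most $\bar x_n/\beta=2s_t$. In a sparse slot it is at most $\alpha K/(C\mu)=B/(C\mu^2)$.

In all cases,
\[
\Delta\Phi-y_n^t\le s_t(3-\alpha\chi_t)+(1-\chi_t)\frac B{C\mu^2}.
\]
Sum over $t$, and use $M(Q_T)\le\Phi(Q_T)$ and $\Phi(0)\le\beta C+B=2B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:list}]
Since $s_t$ is determined by $\mathcal F_{t-1}$ and $n_t$, condition \eqref{eq:recall} gives $\E[s_t(3-\alpha\chi_t)]\le0$. Also $C\mu^2\ge\eps T\ge\E[E_T]$. Lemma~\ref{lem:list} yields $\E[R_T]\le3B$.
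\end{proof}

\textbf{Discussion}. In crowded slots, the transfer pays in expectation both for itself and for the cost of learning. The only cost that accumulates is the space borrowed in sparse slots. This space is spread over the whole cache, which is why a larger cache has a smaller coefficient of $\sqrt T$.

The policy also accommodates $P$ recommenders, of which an unknown one has recall $\rho$. All of them share the same $x$. Let $g_t^{(p)}\in[-1,1]$ be the value of $y^t_{n_t}-x_{n_t}$ obtained with the list of recommender $p$. Average the $P$ proposed caches with the Prod weights \cite{prod}, which are proportional to $\prod_{\tau<t}(1+g^{(p)}_\tau/2)$, and let $g_t$ be the resulting gain. The total weight is multiplied by $1+g_t/2$ in slot $t$, so for every $p$,
\[
\sumT g_t\ \ge\ 2\sumT\ln\big(1+g_t^{(p)}/2\big)-2\ln P\ \ge\ \sumT\big(g_t^{(p)}-|g_t^{(p)}|/2\big)-2\ln P .
\]
This halves the gains in the proof of Lemma~\ref{lem:list} and multiplies the losses by $3/2$. Taking $\alpha=8/\rho$ and $B=\alpha\max\{C,K\sqrt{\eps T/C}\}$ gives $\E[R_T]\le4B+2\ln P$. Under \eqref{eq:recall}, the price of selecting a recommender is thus an additive $2\ln P$, compared with the $O(\sqrt{PT})$ term of the meta-learner in \cite{source}.

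\section{Caching with Bounded Regret}\label{sec:bounded}

We now take $K=1$ and $\rho>1/2$. To remove the dependence on $T$, we need a transfer under which no file loses more from a wrong recommendation than it gains from a correct one. For $x\in\mathcal Y_C$ with $V=V(x)>0$ and a list $\{m\}$, define $\hat x$ by
\begin{equation}\label{eq:swap}
\hat x_m=x_m+\iota,\qquad \hat x_n=x_n-\frac{\iota\,v_n}{V-v_m}\quad(n\ne m),\qquad\text{where }\ \iota=\min\{\bar x_m,V/4\}.
\end{equation}
For an empty list, set $\hat x=x$.

We claim that $v_m\le V/2$. The $1$-periodic extension $\psi$ of $u(1-u)$ is even and subadditive. Indeed, for $u,u'\in[0,1]$, the difference $\psi(u)+\psi(u')-\psi(u+u')$ equals $2uu'$ or $2(1-u)(1-u')$. Since $C$ is an integer, $v_m=\psi(C-x_m)\le\sum_{n\ne m}\psi(x_n)=V-v_m$, as claimed. It follows that
\begin{equation}\label{eq:evict}
x_n-\hat x_n\le\min\{v_n/2,\ V/4\}\qquad\text{for every unlisted file }n,
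\end{equation}
and in particular $\hat x\in\mathcal Y_C$.

The transfer is too small to be useful when $V$ is close to zero. Policy $\pi_{bc}$ therefore keeps $V(x)\ge1/4$. This restriction is costly when $C$ files are far ahead of the rest, so the policy then shifts its weight to the Least-Frequently-Used (LFU) cache. The mixture is asymmetric, in the spirit of \cite{evendar}.

\begin{algorithm}[h]
\nl \textbf{Input}: $B\ge6C$. Set $\mathcal D=\{x\in\mathcal Y_C:V(x)\ge1/4\}$, $\beta=B/C$, $\mu=B/4$.\\
\nl \For{$t=1,2,\ldots$}{
\nl Let $x$ attain $\Phi(Q_{t-1})$, and let $x^{\rm lfu}$ be the indicator of $C$ most requested files\\
\nl Set $u=\Phi(Q_{t-1})-M(Q_{t-1})$ and $p=\min\{1,e^{(u+1)/B}\}$\\
\nl Observe $\mathcal L_t$, form $\hat x$ by \eqref{eq:swap}, and cache $y_t=(1-p)x^{\rm lfu}+p\hat x$\\
\nl Serve $n_t$ and update $Q_t$\\
}
\caption{Bounded-regret Caching ($\pi_{bc}$)}\label{alg:bounded}
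\end{algorithm}

The set $\mathcal D$ is convex. It contains the uniform point, where $V=C(1-C/N)\ge1/2$, so Lemma~\ref{lem:stab} applies.

\begin{mdframed}
\begin{theorem}\label{th:bounded}
Let $K=1$ and $\rho>1/2$. Under \eqref{eq:recall}, Algorithm~\ref{alg:bounded} with $B=\max\{6C,32/\gamma\}$ has, for every $T$,
\[
\E[R_T]\le18C+\frac{96}{2\rho-1}+1.
\]
\end{theorem}
\end{mdframed}

As before, we first prove a bound that holds on every sequence.

\begin{lemma}\label{lem:bounded}
On every sequence of requests and lists with $K=1$, Algorithm~\ref{alg:bounded} satisfies
\[
R_T\le3B+1+\sumT s_t\Big(1-2\chi_t+\frac{32}B\Big),
\]
where $s_t\in[0,1]$ is a function of $n_1,\dots,n_t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Let $\phi(u)=Be^{(u+1)/B}$ for $u\le-1$ and $\phi(u)=B+1+u$ for $u\ge-1$, so that $p=\phi'(u)$. We use the potential
\[
W(Q)=M(Q)+\phi\big(\Phi(Q)-M(Q)\big).
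\]
It satisfies $W\ge M$ and $W(0)\le3B+1$. Fix a slot, write $n=n_t$, and let $\Delta$ denote increments over this slot. We have $\Delta M\in\{0,1\}$ and $x_n\le\Delta\Phi\le1$, so $|\Delta u|\le1$. We first show that
\begin{equation}\label{eq:W}
\Delta W\le(1-p)x^{\rm lfu}_n+p\,\Delta\Phi+p\,\bar x_n/B .
\end{equation}
If $u\ge0$, then $p=1$ and $\phi$ is linear on $[u-1,u+1]$. Hence $\Delta W=\Delta\Phi$, and \eqref{eq:W} holds.

Suppose that $u<0$, and let $\mathcal S$ be the support of $x^{\rm lfu}$. We make three observations.

\emph{(i) Every file in $\mathcal S$ has a larger count than every file outside $\mathcal S$.} Otherwise, the midpoint of two best static caches that differ in one file has $V=1/2$. It lies in $\mathcal D$ and gives $\Phi\ge M$, a contradiction. As counts are integers, it follows that $\Delta M=x_n^{\rm lfu}$.

\emph{(ii) $V(x)=1/4$.} Otherwise $x$ is a local, and hence global, maximizer over all of $\mathcal Y_C$. This again gives $\Phi\ge M$.

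\emph{(iii) If $n\notin\mathcal S$, then $x_n\le1/4$.} By (i), $x_m\ge x_n$ for all $m\in\mathcal S$, since otherwise exchanging the two coordinates would increase the objective. Also $\sum_{m\in\mathcal S}\bar x_m=\sum_{m\notin\mathcal S}x_m\ge x_n$. Therefore $1/4=V(x)\ge x_n\bar x_n+x_n^2=x_n$.

If $n\in\mathcal S$, then $|\Delta u|=1-\Delta\Phi\le\bar x_n$. If $n\notin\mathcal S$, then (iii) and Lemma~\ref{lem:stab} give $|\Delta u|=\Delta\Phi\le1/4+1/12\le\bar x_n$. Almost everywhere on $[u-1,u+1]$ we have $\phi''\le e^{1/B}p/B\le2p/B$. Taylor's theorem now gives $\Delta W\le\Delta M+p\Delta u+p\bar x_n/B$, which is \eqref{eq:W}.

By \eqref{eq:W}, we have $\Delta W-y_n^t\le p(\delta-g)$, where $\delta=\Delta\Phi-x_n+\bar x_n/B$ and $g=\hat x_n-x_n$. There are two cases, and the list plays no role in deciding which one applies.

\emph{Case $\bar x_n\le V/4$.} Since $B\ge\beta\ge6$, Lemma~\ref{lem:stab} gives $\delta\le\bar x_n/12+\bar x_n/6=\bar x_n/4$. If $\chi_t=1$, then $g=\bar x_n$. Otherwise $g\ge-\bar x_n/2$, by \eqref{eq:evict}. Thus $\delta-g\le\frac34\bar x_n(1-2\chi_t)$, and we set $s_t=\frac34p\bar x_n$.

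\emph{Case $\bar x_n>V/4$.} Then $V<4$, so $\mu V<B$. Lemma~\ref{lem:stab} and $V\ge1/4$ give $\delta\le2/B\le(32/B)(V/4)$. If $\chi_t=1$, then $g=V/4$. Otherwise $g\ge-V/4$, by \eqref{eq:evict}. We set $s_t=pV/4$.

In both cases $\Delta W-y^t_n\le s_t(1-2\chi_t+32/B)$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
Given $\mathcal F_{t-1}$ and $n_t$, the mean of $1-2\chi_t+32/B$ is at most $-\gamma+32/B\le0$. Lemma~\ref{lem:bounded} then gives $\E[R_T]\le3B+1$.
\end{proof}

\textbf{Discussion}. The rec-sys may be wrong in $49\%$ of the slots, with its errors aimed at the policy, and the total regret is still bounded uniformly in $T$ and $N$. The terms $C$ and $1/\gamma$ add instead of multiplying. The reason is that the small margin $\gamma$ is needed only in the second case of the proof, where $V<4$.

\section{Caching with Unknown Recall}\label{sec:adapt}

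A practical policy cannot rely on knowing $\rho$, or even on \eqref{eq:recall} being true. We remove both requirements by doubling the budget $B$. A \emph{run} is a fresh copy of Algorithm~\ref{alg:list} or~\ref{alg:bounded}, started from zero counts. Its regret is measured on its own slots and is observable. When a run of $\pi_{lc}$ exhausts its budget, the number of errors it has seen tells us whether to revise the estimate of the recall or of the horizon.

\begin{algorithm}[h]
\nl \textbf{Input}: $C$, $K$. Set $\alpha_0=4$.\\
\nl \For{\emph{level} $k=0,1,\ldots$}{
\nl Set $B_k=2^{k+3}C$ and $\mu_k=B_k/(\alpha_kK)$\\
\nl Run $\pi_{lc}$ with $(\alpha_k,B_k)$ until its regret exceeds $5B_k$\\
\nl Call this run \emph{short} if it saw fewer than $C\mu_k^2$ errors, and \emph{long} otherwise\\
\nl Set $\alpha_{k+1}=2\alpha_k$ if it was short, and $\alpha_{k+1}=\alpha_k$ if it was long\\
\nl If $K=1$, run $\pi_{bc}$ with $B_k$ until its regret exceeds $5B_k$\\
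}
\caption{Adaptive Caching ($\pi_{ac}$)}\label{alg:adapt}
\end{algorithm}

All inputs are admissible, because $4\le\alpha_k\le2^{k+2}$.

\begin{mdframed}
\begin{theorem}\label{th:adapt}
Algorithm~\ref{alg:adapt} has the following guarantees for every $T$, with universal constants.

(a) On every sequence of requests and lists, $R_T=O(C+\sqrt{CE_T})$.

(b) Under \eqref{eq:recall}, $\E[R_T]=O\big(C/\rho+(K/\rho)\sqrt{\eps T/C}\big)$.

(c) Under \eqref{eq:recall} with $K=1$ and $\rho>1/2$, $\E[R_T]=O\big(C+1/(2\rho-1)\big)$.
\end{theorem}
\end{mdframed}

\begin{proof}
Let $\kappa$ be the level in use in slot $T$. The regret of a run grows by at most $1$ per slot, so it never exceeds $5B_k+1\le6B_k$. Since $M$ is subadditive, $R_T$ is at most the sum of the regrets of the runs. Hence $R_T\le24B_\kappa$, and it remains to bound $B_\kappa$. By Lemma~\ref{lem:list}, a short run at level $k$ satisfies
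\begin{equation}\label{eq:short}
\sum\nolimits_{t\in\text{run}}s_t(3-\alpha_k\chi_t)>2B_k .
\end{equation}

(a) Only errors contribute positively to \eqref{eq:short}, each by at most $3C/(2B_k)$. A short run therefore has more than $B_k^2/C$ errors. This forces $B_k^2/C<C\mu_k^2$, that is, $\alpha_kK<C$. As $\alpha$ doubles only after short runs, $\alpha_kK\le4C$ at all levels. A long run thus has at least $C\mu_k^2\ge B_k^2/(16C)$ errors. If $\kappa\geq1$, we apply these two bounds to level $\kappa-1$. In all cases, $B_\kappa\le8\max\{C,\sqrt{CE_T}\}$.

(b) Call level $k$ \emph{unlucky} if $\alpha_k\ge4/\rho$ and its run of $\pi_{lc}$ is short. In such a run $\alpha_ks_t\le1/2$, and $1-e^{-u}\ge3u/4$ on $[0,1/2]$. So, whenever $\alpha_k\ge4/\rho$,
\[
\E\big[e^{-\alpha_ks_t\chi_t}\mid\mathcal F_{t-1},n_t\big]\le1-\tfrac34\rho\,\alpha_ks_t\le e^{-3s_t}.
\]
The exponentials of the partial sums in \eqref{eq:short} then form a supermartingale that starts at $1$. By Ville's maximal inequality, level $k$ is unlucky with probability at most $e^{-2B_k}$. The number $U$ of unlucky levels exceeds the index of the last one by at most one. Hence
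\[
\E[4^U]\le1+\sum\nolimits_{k\ge0}4^{k+1}\exp(-2^{k+4})\le2 .
\]
Every doubling of $\alpha$ from a value of at least $4/\rho$ is unlucky, so $\alpha_\kappa\le2^U\cdot8/\rho$. The parameter $\mu$ starts at $2C/K$ and is unchanged by a short run. It doubles after a long run, and in that case $\mu_k\le\sqrt{E_T/C}$. Therefore
\[
B_\kappa=\alpha_\kappa K\mu_\kappa\le\frac{16}\rho\,2^U\max\big\{C,K\sqrt{E_T/C}\big\}.
\]
By Cauchy--Schwarz, $\E[B_\kappa]\le(16\sqrt2/\rho)\big(C+K\sqrt{\eps T/C}\big)$.

(c) Let $k_0$ be the first level with $B_{k_0}\ge64/\gamma$. Consider the run of $\pi_{bc}$ at a level $k\ge k_0$, and put $\lambda=\gamma/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
\[
\E\big[e^{\lambda s_t(1-2\chi_t)}\mid\mathcal F_{t-1},n_t\big]\le1-\lambda\gamma s_t+\lambda^2s_t^2\le e^{-\lambda\gamma s_t/2}\le e^{-32\lambda s_t/B_k}.
\]
The run can end only when the sum in Lemma~\ref{lem:bounded} exceeds $B_k$. By Ville's inequality, given the history at the start of the run, this has probability at most $e^{-\lambda B_k}\le e^{-32}$. Thus $\Pr(\kappa\ge k_0+i)\le e^{-32i}$, and $\E[B_\kappa]\le2B_{k_0}\le2\max\{8C,128/\gamma\}$.
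\end{proof}

\textbf{Discussion}. Part (a) recovers the single-cache guarantee of \cite{source,discrete} for one recommended file, up to a constant factor and an additive $O(C)$. Under \eqref{eq:recall}, Jensen's inequality turns it into $\E[R_T]=O(C+\sqrt{C\eps T})$. Since $2\rho>K$ holds only if $K=1$ and $\rho>1/2$, the three parts together prove the upper bound in Theorem~\ref{th:main}.

\section{Limits of Caching with Recommendations}\label{sec:lower}

Our lower bounds use pairs of equally popular files, as in \cite{paschos,bhattacharjee}. The new requirement is to supply lists that have recall $\rho$ and yet are of little use. The next lemma is stated so that it also covers networks. A \emph{miss} is one minus the utility of a slot, and this utility is at most one.

\begin{lemma}\label{lem:pairs}
Consider i.i.d.\ request--list pairs that satisfy \eqref{eq:recall}. Suppose there are $2r$ disjoint classes of requests, each of probability $p$ and arranged in $r$ pairs, and a number $\theta\geq0$, such that:

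(i) for every choice of one class per pair, some static configuration fully serves all requests outside the chosen classes;

(ii) every policy has an expected miss of at least $(1-\theta)rp$ in each slot.

\noindent Then the minimax regret is at least $\frac r8\min\{\sqrt{2pT},1/(4\theta)\}-r$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Let $b=\min\{\sqrt{2pT},1/(4\theta)\}$. Constant requests show that the minimax regret is nonnegative, so we may assume $b\ge2$. Run the instance for $\tau=\lfloor b^2/(2p)\rfloor\le T$ slots, and put $\sigma^2=2p\tau$. Since $2p\le1$, we have $1\le b-1\le\sigma\le b$.

The difference $X$ between the counts of two paired classes is a sum of i.i.d.\ symmetric variables with values in $\{-1,0,1\}$. Hence $\E X^2=\sigma^2$ and $\E X^4\le\sigma^2+3\sigma^4\le4\sigma^4$. H\"older's inequality $(\E X^2)^3\le(\E|X|)^2\,\E X^4$ gives $\E|X|\ge\sigma/2$. The static configuration that gives up the less requested class of each pair thus has at most $r(p\tau-\sigma/4)$ expected misses. By (ii), its expected lead over the policy is at least
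\[
\frac{r\sigma}4-\frac{r\theta\sigma^2}2\ge\frac{r\sigma}8\ge\frac{r(b-1)}8 .
\]
In the remaining slots, repeat a request that this configuration fully serves, and list it correctly. The lead cannot shrink.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Only the lower bound remains. It is trivial if $\eps=0$, so let $\eps>0$. In each of the next three instances, the classes are single files, $r\le C$, and only $C-r$ other files are requested. Condition (i) therefore holds.

\emph{A silent rec-sys.} Requests are uniform over $2C$ files. The list is $\{n_t\}$ with probability $\rho$, and empty otherwise. Given an empty list, the expected miss is at least $1/2$. Lemma~\ref{lem:pairs} with $r=C$, $p=1/(2C)$ and $\theta=\rho$ gives
\begin{equation}\label{eq:lbA}
C+\mathcal R_T\ge\tfrac1{32}\min\{\sqrt{CT},\ C/\rho\}.
\end{equation}

\emph{Decoy lists, for $K\ge2\rho$.} Let $r=\min\{C,\lfloor K/(2\rho)\rfloor\}\ge\frac14\min\{C,K/\rho\}$. Take $2r$ \emph{tied} files of probability $p$ each, and $C-r$ \emph{popular} files of probability $p/\eps$ each. Normalization gives $p\ge\eps/(2C)$. A \emph{decoy} is a uniformly random set of $\min\{K,2r\}$ tied files, drawn independently of the request. A tied request always comes with a decoy, which contains it with probability $\min\{1,K/(2r)\}\ge\rho$. A popular request is listed alone with probability $\rho$, and comes with a decoy otherwise. Thus \eqref{eq:recall} holds.

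Each of the $C+r$ files is requested together with a decoy with probability exactly $p$, and given any decoy these files are equally likely. A cache omits a total of at least $r$ of them. So the expected miss is at least $rp$, and $\theta=0$. We obtain
\begin{equation}\label{eq:lbB}
C+\mathcal R_T\ge\tfrac1{32}\min\Big\{\sqrt{C\eps T},\ \frac K\rho\sqrt{\frac{\eps T}C}\Big\}.
\end{equation}
Adding \eqref{eq:lbA} and \eqref{eq:lbB} proves the theorem when $K\ge2\rho$.

\emph{Two confusable files, for $K=1$ and $\rho>1/2$.} Use the previous request law with $r=1$, and list every request correctly with probability $\rho$. Otherwise, list the other tied file if the request is tied, and a uniformly random tied file if it is popular. Fix a list consisting of one tied file. Its joint probability with a request is $p\rho$ for that file, $p\eps$ for the other tied file, and $p/2$ for each popular file. All $C+1$ of these values are at least $p\eps$. Summing over the two lists, the expected miss is at least $2p\eps=(1-\gamma)p$. With $\theta=\gamma$ we obtain
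\[
C+\mathcal R_T\ge\tfrac1{32}\min\{\sqrt{\eps T/C},\ 1/\gamma\}.
\]
In this regime the minimum in Theorem~\ref{th:main} is at most $2C+2\min\{\sqrt{\eps T/C},1/\gamma\}$, which completes the proof.
\end{proof}

\textbf{Discussion}. The threshold is sharp. For $K=1$ and $\rho=1/2$, or for $K\ge2$ and any $\rho<1$, bound \eqref{eq:lbB} grows as $\sqrt T$. The additive $C$ on the left side of Theorem~\ref{th:main} can be dropped when $T\ge C$ and $\rho$ is bounded away from $1$, since $C$ slots of the silent instance give $\mathcal R_T\ge\eps C/2$.

It is essential that \eqref{eq:recall} conditions on the request. Let $C\ge2$ and $1/C\le\rho<1$. Always recommend file $1$, request it with probability $\rho$, and otherwise request one of $2(C-1)$ other files uniformly. This recommendation is followed with probability $\rho$. Yet the calculation in Lemma~\ref{lem:pairs}, with $r=C-1$ and $\theta=0$, gives regret $\Omega(\sqrt{C\eps T})-C$. Average accuracy alone therefore cannot improve on the optimistic bound.

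\section{Bipartite Caching with Recommendations}\label{sec:net}

We finally consider the coded bipartite model of \cite{source}. Each cache $j$ has capacity $C$ and stores a portion $y_{nj}$ of file $n$. Location $i$ reaches cache $j$ if $\ell_{ij}=1$, and $\Lambda=\sum_{i,j}\ell_{ij}$ is the number of links. A request is a pair $(n,i)$, a list holds at most $K\le C$ such pairs, and \eqref{eq:recall} is read accordingly. With known weights $w_{nij}\in[0,1]$, optimal routing earns
\[
f_{ni}(y)=\max\Big\{\sum\nolimits_jw_{nij}z_j:\ 0\le z_j\le\ell_{ij}y_{nj},\ \sum\nolimits_jz_j\le1\Big\}.
\]
This function is concave and nondecreasing, and $f_{ni}(0)=0$. Regret is measured against the best static $y$. Let $\omega_{ni}=\max_j\ell_{ij}w_{nij}$. We ignore pairs with $\omega_{ni}=0$, which give no utility to any policy.

We regularize the normalized utilities instead of the stored portions. That is, we use \eqref{eq:ftrl} with $\mu=B=0$ on the polytope
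\[
\mathcal D=\{x\ge0:\ \text{some feasible }y\text{ has }\omega_{ni}x_{ni}\le f_{ni}(y)\text{ for all }n,i\},
\]
and a request $(n,i)$ adds $\omega_{ni}e_{ni}$ to $Q$. Policy $\pi_{nc}$ has parameters $\beta\ge\alpha\ge1$ and takes three steps in each slot. First, it computes the maximizer $x$ and a configuration $y^0$ that certifies $x\in\mathcal D$. Second, it forms $y^1$ by scaling $y^0$ by $1-K/C$ and then, for each listed $(n,i)$, storing file $n$ whole in a cache that attains $\omega_{ni}$. Third, it caches $y_t=(1-a)y^0+ay^1$, where $a=\alpha/\beta$. The scaling leaves at least $K$ free units in every cache, so $y_t$ is feasible.

\begin{mdframed}
\begin{theorem}\label{th:net}
On every network with $\Lambda$ links, under \eqref{eq:recall}, policy $\pi_{nc}$ with suitable $\alpha,\beta$ has $\E[R_T]\le\Lambda C+3\Gamma$, where
\[
\Gamma=\min\Big\{\sqrt{\Lambda C\eps T},\ \ \frac{\Lambda C}\rho+\sqrt{\frac{\Lambda K\eps T}\rho}\Big\}.
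\]
Conversely, if $\Lambda\ge4$ and $K\ge2\rho$, there is a network with at most $\Lambda$ links whose minimax regret $\mathcal R_T$ satisfies $\Lambda C+\mathcal R_T=\Omega(\Gamma)$.
\end{theorem}
\end{mdframed}

\begin{proof}
The set $\mathcal D$ lies in the unit cube and contains $0$, so Lemma~\ref{lem:stab} applies. On $\mathcal D$ we have $H(x)\le\sum_{n,i}x_{ni}\le\sum_{n,i,j}\ell_{ij}y_{nj}\le\Lambda C$, and hence $\Phi(0)\le\beta\Lambda C$. Also, $\Phi(Q_T)$ is at least the utility of the best static configuration.

Let $(n,i)$ be the request in slot $t$. If it is listed, then $f_{ni}(y^1)=\omega_{ni}$, and concavity gives $f_{ni}(y_t)\ge\omega_{ni}(x_{ni}+a\bar x_{ni})$. In any case $y_t\ge(1-aK/C)y^0$, so $f_{ni}(y_t)\ge\omega_{ni}x_{ni}-aK/C$. By Lemma~\ref{lem:stab},
\begin{equation}\label{eq:net}
\Delta\Phi-f_{ni}(y_t)\le\frac{\omega_{ni}\bar x_{ni}}\beta(1-\alpha\chi_t)+(1-\chi_t)\frac{\alpha K}{\beta C}.
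\end{equation}
With $\alpha=1/\rho$, the first term has nonpositive mean, so $\E[R_T]\le\beta\Lambda C+K\eps T/(\rho\beta C)$. The choice $\beta=1/\rho+C^{-1}\sqrt{K\eps T/(\rho\Lambda)}$ bounds this by $\Lambda C/\rho+2\sqrt{\Lambda K\eps T/\rho}$. With $\alpha=1$, the right side of \eqref{eq:net} is at most $2(1-\chi_t)/\beta$. The choice $\beta=1+\sqrt{\eps T/(\Lambda C)}$ then gives $\E[R_T]\le\Lambda C+3\sqrt{\Lambda C\eps T}$. The better of the two choices proves the upper bound.

For the lower bound, assume $\eps>0$ and take $g=\lfloor\Lambda/4\rfloor\geq\Lambda/8$ disjoint \emph{cells} with unit weights. A cell has two caches and three locations. Location $1$ reaches only the first cache, location $2$ only the second, and location $3$ both. Each request falls in a uniformly random cell. Running the silent instance at location $1$ of that cell, Lemma~\ref{lem:pairs} with $r=gC$, $p=1/(2gC)$ and $\theta=\rho$ gives
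\begin{equation}\label{eq:netA}
gC+\mathcal R_T\ge\tfrac1{32}\min\{\sqrt{gCT},\ gC/\rho\}.
\end{equation}

For a second instance, let $m=\min\{C,\lfloor K/(2\rho)\rfloor\}$ and $q=\eps m/(C+\eps m)\ge\eps m/(2C)$. In each slot, draw a uniformly random $m$-subset $\mathcal G$ of the first $2C$ files. With probability $q$, the request is uniform on $\mathcal G\times\{1,2\}$. Otherwise it is uniform over the $2C$ files and comes from location $3$. A decoy is now a uniformly random subset of $\mathcal G\times\{1,2\}$ of size $\min\{K,2m\}$, independent of the request given $\mathcal G$. Requests from locations $1$ and $2$ always come with a decoy. Those from location $3$ are listed alone with probability $\rho$, and come with a decoy otherwise. As before, \eqref{eq:recall} holds.

Reveal the cell and $\mathcal G$ to the policy, which can only help it. Each of the $2C+2m$ possible requests then occurs together with a decoy with the same probability, $q/(2m)=(1-q)\eps/(2C)$. Summed over these requests, file $n$ earns at most $y_{n1}+y_{n2}+\mathbf 1\{n\in\mathcal G\}$. The total is at most $2C+m$, so the expected miss is at least $m\cdot q/(2m)=q/2$.

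Now pair the $2C$ files, and in each cell store the two files $n,n'$ of a pair in different caches. This serves location $3$ fully. The two ways of placing the pair miss only the class $\{(n,2),(n',1)\}$ or only the class $\{(n,1),(n',2)\}$, and each class has probability $p=q/(2gC)$. Lemma~\ref{lem:pairs} with $r=gC$ and $\theta=0$ gives
\[
gC+\mathcal R_T\ge\tfrac18\sqrt{gCqT}\ge\tfrac18\sqrt{gm\eps T/2}.
\]
Since $m\ge\frac14\min\{C,K/\rho\}$, adding this to \eqref{eq:netA} completes the proof.
\end{proof}

\textbf{Discussion}. On every network, recommendations remove the cache size from the coefficient of $\sqrt T$. The further factor $1/\sqrt C$ of the single cache can already be lost with two overlapping caches. There, every file can be tied between two placements, and knowing which file will be requested does not reveal where it will be needed. Table~\ref{tab:summary} collects the results.

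\begin{table}[h]
\centering
\caption{Expected regret with recall $\rho=1-\eps$, up to constant factors.}\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Policy}&\textbf{Setting}&\textbf{Guarantee}\\ \hline
\cite{paschos,bhattacharjee}&One cache, no predictions&$\sqrt{CT}$\\ \hline
\cite{source,discrete}&One cache, $K=1$&$\sqrt{C\eps T}$\\ \hline
Method of \cite{probes}&One cache, $K=1$, $\rho>1/2$&$C\log(N/C)/(2\rho-1)$\\ \hline
$\pi_{lc}$, $\pi_{ac}$&One cache, $K\le C$, any $\rho$&$C/\rho+(K/\rho)\sqrt{\eps T/C}$\\ \hline
$\pi_{bc}$, $\pi_{ac}$&One cache, $K=1$, $\rho>1/2$&$C+1/(2\rho-1)$\\ \hline
$\pi_{nc}$&$\Lambda$ links, $K\le C$, any $\rho$&$\Lambda C/\rho+\sqrt{\Lambda K\eps T/\rho}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

Counting errors understates what a rec-sys can do for a cache. When every request is anticipated with probability at least $\rho$, the regret is governed by $K/\rho$, the number of files that the rec-sys can confuse. If this number is below two, the regret is bounded. Otherwise, for an imperfect rec-sys, it grows as $\sqrt T$, with a coefficient that falls once the cache holds more than $K/\rho$ files. One policy attains these rates without tuning and remains safe under arbitrary recommendations.

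The results are analytical, and we have not optimized the constants. Our network policy uses knowledge of $\rho$ and $T$, and its optimality is in the worst case over topologies. The minimax regret of each individual network remains open, as does its exact order for networks with $K=1$ and $\rho>1/2$.

\end{document}
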